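\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\|#1\|_\star}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf A Short Proof of the Convergence Guarantees\\ for the Baum-Welch Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov models are usually fitted with the Baum-Welch algorithm, which climbs a nonconcave likelihood. Yang, Balakrishnan and Wainwright gave conditions under which its iterates, started anywhere in a large ball around the true parameter, approach that parameter geometrically up to statistical error. They verified these conditions for a hidden Markov mixture of two Gaussians. We give short, self-contained proofs of both the general and the Gaussian guarantees. The true parameter turns out to be an exact fixed point of the truncated population update, so the general convergence theorems need no filter stability. In the Gaussian model, a covariance bound and a Chernoff bound for independent variables show that the sample update is itself a contraction. This replaces the truncation, blocking and empirical process arguments, and it removes the logarithmic factors from the error.
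\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) describes a time series as a noisy view of an unobserved Markov chain. Its maximum likelihood estimate is well behaved asymptotically~\cite{BRR}, but the likelihood is not concave. In practice one runs the Baum-Welch algorithm~\cite{BPSW}, the instance of EM~\cite{DLR} for this model. The basic questions are how good the starting point must be, and how accurate the output then is.

Yang, Balakrishnan and Wainwright~\cite{YBW} answered these questions with two general theorems, one for population updates and one for sample updates, and with two corollaries for a Gaussian HMM. Their proofs are long because each posterior probability depends on all of the observations. They truncate the posteriors to windows and control the resulting bias through filter stability. For the Gaussian model they then pass to independent blocks, and apply symmetrization, convex concentration, Gaussian comparison and a contraction inequality. Our aim is to reach the same conclusions by an elementary route.

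\subsection{Related work and our contributions}

The analysis in~\cite{YBW} extends the framework of Balakrishnan, Wainwright and Yu~\cite{BWY} for independent data. Later guarantees for Markov-switching models also rely on truncated posteriors~\cite{LSS,TKK}, and Aiylam~\cite{Aiy} studies a local variant of the algorithm. Minimax rates for the Gaussian HMM were obtained with spectral estimators in~\cite{ZW,KN}. We know of no earlier simplification of the proofs in~\cite{YBW}.

Our proof rests on two observations. The first is that \emph{at the true parameter $\theta^*$, the E-step is a conditional expectation under the law of the data}. By the tower property, $\theta^*$ is then a fixed point of the truncated population update for every window length. The bias at $\theta^*$ that is carried through~\cite{YBW} is therefore zero. In the Gaussian model, the same observation and Jensen's inequality show that the E-step at $\theta^*$ concentrates as well as an average of independent variables.

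The second observation is that \emph{in the Gaussian model, the Jacobian of the E-step is bounded, for every data set, by an average of terms that each involve one noise vector}. The noise vectors are independent, and the terms are convex functions of a direction in $\R^d$. A finite union bound therefore controls the Jacobian on the whole initialization region. The sample guarantee then needs no population operator, no truncation and no mixing estimate for the observations.

Several ingredients are borrowed. The step from strong concavity and gradient stability to contraction is from~\cite{BWY}. The conditional expectation identity is the one behind Fisher's identity and the self-consistency of EM, and the covariance formula for the derivative of an E-step is also classical~\cite{DLR,Lou}. That formula and the geometric decay of posterior covariances appear in~\cite{YBW}; we sharpen the decay to a bound on correlations. Bing, Kong and Li~\cite{BKL} split the EM error for independent mixtures into a sample contraction and a fluctuation at $\theta^*$, as we do here. Comparing estimated labels with the true ones is familiar from clustering~\cite{LZ}, and the independence of the sign changes of the hidden chain is used in~\cite{KN}. Appendix~\ref{app:exist} is the classical minorization argument for conditioned chains~\cite{BP,CMR}, a form of which is also used in~\cite{YBW}.

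Our results are numbered as in the December 2015 version of~\cite{YBW}. Two statements there need repair. The deviation bounds in Theorem~2 must be uniform in the parameter, and the Gaussian results require a fixed noise scale. We describe the repairs where they arise, and Appendix~\ref{app:repair} shows that both are necessary.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:main} states the general results and Section~\ref{sec:gauss} the Gaussian ones. The proofs are in Section~\ref{sec:proofs}, with supporting estimates in the appendices.

\section{Background and problem set-up}\label{sec:back}

We first describe the model and then the algorithm.

\subsection{HMM notation and assumptions}

Let $(Z_i,X_i)_{i\in\mathbb Z}$ be a stationary HMM with $s\ge2$ hidden states. Under the parameter $\theta=(\mu,\beta)$, the hidden chain has transition matrix $A_\beta$ and stationary law $\pi_\beta$, and $X_i$ has density $p(\cdot\mid z;\mu)$ given $Z_i=z$. The data are drawn under $\theta^*=(\mu^*,\beta^*)$. Given a radius $r$ and a convex set $\Omega_\beta\ni\beta^*$, put
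\[
\Omega=\{\mu:\|\mu-\mu^*\|_2\le r\}\times\Omega_\beta,\qquad
r_\beta=\sup_{\beta\in\Omega_\beta}\|\beta-\beta^*\|_2,\qquad
\sn{\theta}=\|\mu\|_2+\|\beta\|_2 .
\]
As in~\cite{YBW}, we assume that there are constants $\epsilon_{\rm mix},\pi_{\min}>0$ and $B<\infty$ such that, throughout $\Omega$,
\begin{equation}\label{eq:ass}
A_\beta(z,z')\ge\epsilon_{\rm mix}\,\pi_\beta(z'),\qquad
\pi_\beta(z)\ge\pi_{\min},\qquad
\E\max_z|\log p(X_0\mid z;\mu)|\le B .
\end{equation}
We do not need reversibility. Every transition probability is at least $a:=\epsilon_{\rm mix}\pi_{\min}$, and $a\le1/2$. Hence the one-step complete log likelihood
\[
\ell_i(\theta;z)=\log A_\beta(z_{i-1},z_i)+\log p(X_i\mid z_i;\mu)
\]
satisfies $\E\max_z|\ell_i(\theta;z)|\le G:=B+\log(1/a)$.

The plain symbol $\E$ refers to the true law, and $Z$ is the true hidden path. For a finite interval $I$, the symbol $\E_\theta[\,\cdot\mid X_I]$ averages a dummy path $z$ over its posterior law under $\theta$ given $X_I=(X_i)_{i\in I}$. We write $X_i^j$ for $X_{[i,j]}$. At the true parameter,
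\begin{equation}\label{eq:key}
\E_{\theta^*}[F(z,X_I)\mid X_I]=\E[F(Z,X_I)\mid X_I].
\end{equation}

\subsection{Baum-Welch updates}

The E-step at $\theta'$ computes
\[
Q_n(\theta\mid\theta')=\frac1n\,\E_{\theta'}\Big[\log\pi_\beta(z_0)+\sum_{i=1}^n\ell_i(\theta;z)\Bigm|X_1^n\Big].
\]
The M-step returns a maximizer $M_n(\theta')$ of this function over a feasible set $\Omega_\mu\times\Omega_\beta\supseteq\Omega$. The Baum-Welch iterates are $\hat\theta^{t+1}=M_n(\hat\theta^t)$.

For $k\ge1$, the truncated objects $Q_n^k$ and $M_n^k$ are obtained by conditioning the term of index $i\in\{0,\dots,n\}$ on $X_{i-k}^{i+k}$ in place of $X_1^n$. The population functions are
\[
\bar Q^k(\theta\mid\theta')=\E\,\E_{\theta'}[\ell_0(\theta;z)\mid X_{-k}^k],\qquad
\bar Q(\theta\mid\theta')=\lim_{n\to\infty}\E Q_n(\theta\mid\theta'),
\]
and their maximizers over $\Omega$ are $\bar M^k(\theta')$ and $\bar M(\theta')$. As in~\cite{YBW}, this notation presumes that maximizers exist and that the population ones are unique. Each $Q$-function is a function of $\mu$ plus a function of $\beta$, so the two blocks are maximized separately. Superscripts $\mu$ and $\beta$ denote the blocks of an operator.

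\section{Main results}\label{sec:main}

The results of this section apply to every HMM satisfying~\eqref{eq:ass}.

\subsection{The population \texorpdfstring{$Q$}{Q}-function}

\begin{proposition}\label{prop:exist}
The limit $\bar Q$ exists, and $|\bar Q(\theta\mid\theta')-\bar Q^k(\theta\mid\theta')|\le6G(1-a)^k$ for all $\theta,\theta'\in\Omega$ and $k\ge1$.
\end{proposition}

The proof is in Appendix~\ref{app:exist}. We use the proposition only for Theorem~\ref{thm:pop}(a). None of the convergence guarantees depends on it.

\subsection{Analysis of the truncated population updates}

A differentiable function $q$ is \emph{$\lambda$-strongly concave} on a convex set if
\[
q(y)\le q(x)+\ip{\nabla q(x)}{y-x}-\tfrac\lambda2\|y-x\|_2^2
\]
for all $x,y$ in the set. We say that \emph{first-order stability} holds if, for all $\theta,\theta'\in\Omega$,
\begin{equation}\label{eq:fos}
\begin{aligned}
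\|\nabla_\mu\bar Q^k(\theta\mid\theta')-\nabla_\mu\bar Q^k(\theta\mid\theta^*)\|_2&\le L_\mu\sn{\theta'-\theta^*},\\
\|\nabla_\beta\bar Q^k(\theta\mid\theta')-\nabla_\beta\bar Q^k(\theta\mid\theta^*)\|_2&\le L_\beta\sn{\theta'-\theta^*}.
\end{aligned}
\end{equation}
The blockwise conditions of~\cite{YBW} imply these, with $\lambda=\min\{\lambda_\mu,\lambda_\beta\}$, $L_\mu=\max\{L_{\mu,1},L_{\mu,2}\}$ and $L_\beta=\max\{L_{\beta,1},L_{\beta,2}\}$. The rate $\kappa$ below is thus the same as theirs.

\begin{theorem}\label{thm:pop}
Let $k\ge1$.
\begin{enumerate}[(a)]
\item \emph{Approximation.} If $\theta\in\Omega$ and $\bar Q^k(\cdot\mid\theta)$ is $\lambda$-strongly concave on $\Omega$, then
\[
\sn{\bar M^k(\theta)-\bar M(\theta)}^2\le\frac{48G}{\lambda}(1-a)^k .
\]
\item \emph{Convergence.} We have $\bar M^k(\theta^*)=\theta^*$. If $\bar Q^k(\cdot\mid\theta^*)$ is $\lambda$-strongly concave on $\Omega$ and~\eqref{eq:fos} holds with $\kappa:=(L_\mu+L_\beta)/\lambda<1$, then
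\begin{equation}\label{eq:contr}
\sn{\bar M^k(\theta)-\bar M^k(\theta^*)}\le\kappa\sn{\theta-\theta^*}\qquad\text{for all }\theta\in\Omega .
\end{equation}
Consequently, from any $\tilde\theta^0\in\Omega$, the iterates $\tilde\theta^{t+1}=\bar M^k(\tilde\theta^t)$ satisfy
\begin{equation}\label{eq:poprate}
\sn{\tilde\theta^t-\theta^*}\le\kappa^t\sn{\tilde\theta^0-\theta^*}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $G\le(B+1)/a$, the bound in part (a) is at most the quantity
\[
\varphi^2(k)=\frac{c_0\,s^5}{\lambda\,\epsilon_{\rm mix}^8\pi_{\min}^2}(1-\epsilon_{\rm mix}\pi_{\min})^k
\]
of~\cite{YBW}, with $c_0=48(B+1)$. The proof there likewise absorbs $B$ into $c_0$ and uses strong concavity at the point $\theta$ in question. Part (b) removes their error floor $\varphi(k)/(1-\kappa)$ and their requirement that $k$ be large.

\subsection{Sample-based guarantees}

Fix $\delta\in(0,1)$. Let $\varphi_n,\epsilon_n^\mu,\epsilon_n^\beta$ be numbers such that each of the two events
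\begin{gather}
\sup_{\theta\in\Omega}\sn{M_n(\theta)-M_n^k(\theta)}\le\varphi_n,\label{eq:ev1}\\
\sup_{\theta\in\Omega}\|M_n^{\mu,k}(\theta)-\bar M^{\mu,k}(\theta)\|_2\le\epsilon_n^\mu
\quad\text{and}\quad
\sup_{\theta\in\Omega}\|M_n^{\beta,k}(\theta)-\bar M^{\beta,k}(\theta)\|_2\le\epsilon_n^\beta\label{eq:ev2}
\end{gather}
has probability at least $1-\delta$. Put $\epsilon_n=\epsilon_n^\mu+\epsilon_n^\beta$.

\begin{theorem}[Sample updates]\label{thm:samp}
Suppose that~\eqref{eq:contr} holds for some $\kappa\in(0,1)$, and that $\varphi_n+\epsilon_n^\mu\le(1-\kappa)r-\kappa r_\beta$. Then with probability at least $1-2\delta$, for all $\hat\theta^0\in\Omega$ and $t\ge0$,
\[
\sn{\hat\theta^t-\theta^*}\le\kappa^t\sn{\hat\theta^0-\theta^*}+\frac{\varphi_n+\epsilon_n}{1-\kappa}.
\]
\end{theorem}

In~\cite{YBW} the numerator is $2\varphi_n+\epsilon_n+\varphi(k)$, and $\varphi(k)$ also enters the hypothesis. The deviations are defined there for each fixed $\theta$, but the proof applies them at the random iterates, which requires the uniform form above. With pointwise deviations the statement is false (Appendix~\ref{app:repair}). If each half of~\eqref{eq:ev2} is given its own failure probability $\delta$, as in the definitions of~\cite{YBW}, then the union bound in either proof gives $1-3\delta$.

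\section{Results for the Gaussian output HMM}\label{sec:gauss}

Now let the states be $\pm1$, with $A_\beta(z,z')=e^{\beta zz'}/(2\cosh\beta)$, and let $X_i$ have law $N(z\mu,\sigma^2I_d)$ given $Z_i=z$. The noise level is known, and we divide the data by it so that $\sigma=1$. The signal-to-noise ratio is then $\eta^2=\|\mu^*\|_2^2$. For a fixed $b\in(0,1)$, take
\[
r=\eta/4,\qquad\Omega_\mu=\R^d,\qquad\Omega_\beta=[-\beta_B,\beta_B],\quad\text{where }\tanh\beta_B=b .
\]
Condition~\eqref{eq:ass} holds with $\epsilon_{\rm mix}=1-b$ and $\pi_{\min}=1/2$. The constants $C,C_0,C_1$ depend only on $b$, and $C$ may change from line to line.

\subsection{Explicit form of the updates}

Define $T_i(z)=(z_iX_i,\,z_{i-1}z_i)\in\R^{d+1}$. Up to a term that involves neither $\theta$ nor $z$,
\begin{equation}\label{eq:ell}
\ell_i(\theta;z)=\ip{\theta}{T_i(z)}-\tfrac12\|\mu\|_2^2-\log\cosh\beta .
\end{equation}
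Writing $\Pi$ for the projection onto $[-b,b]$, we obtain
\begin{equation}\label{eq:update}
M_n=H\circ S_n,\qquad
S_n(\theta)=\frac1n\sum_{i=1}^n\E_\theta[T_i(z)\mid X_1^n],\qquad
H(m,\rho)=(m,\artanh\Pi\rho).
\end{equation}
The map $H$ sends $\tau^*:=(\mu^*,\tanh\beta^*)$ to $\theta^*$, and
\begin{equation}\label{eq:H}
\sn{H(y)-H(y')}\le\frac{\sqrt2}{1-b^2}\,\|y-y'\|_2 .
\end{equation}

\subsection{Population and sample guarantees}

There are constants $C_0,C_1\ge1$ for which the next two statements hold, with
\[
\kappa=C_0e^{-\eta^2/32},\qquad\omega=\frac{d+\log(2/\delta)}{n},\qquad\kappa_n=\kappa+C_0\,\omega .
\]

\begin{corollary}[Population iterates]\label{cor:pop}
If $\eta^2\ge C_1$, then $\kappa\le1/2$, and the bound~\eqref{eq:poprate} holds for every $k\ge1$ and $\tilde\theta^0\in\Omega$.
\end{corollary}

\begin{corollary}[Sample iterates]\label{cor:samp}
Let $\delta\in(0,1)$, $\eta^2\ge C_1$ and $n\ge C_1(d+\log(2/\delta))$. Then $\kappa_n\le1/2$, and the following holds with probability at least $1-\delta$. The operator $M_n$ maps $\Omega$ into itself and is $\kappa_n$-Lipschitz there in the norm $\sn{\cdot}$. For all $\hat\theta^0\in\Omega$ and $t\ge0$,
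\begin{align}
\sn{\hat\theta^t-\theta^*}&\le\kappa_n^t\sn{\hat\theta^0-\theta^*}+2C_0\sqrt\omega,\label{eq:main1}\\
\sn{\hat\theta^t-\theta^*}&\le\kappa^t\sn{\hat\theta^0-\theta^*}+C_1(\sqrt\omega+\eta\,\omega).\label{eq:main2}
\end{align}
\end{corollary}

\paragraph{Remarks:}
The corollaries in~\cite{YBW} have the same radius and the rate $C\eta^2(\eta^2+1)e^{-c\eta^2}$, for an unspecified universal $c>0$. With $\sigma=1$, their sample result assumes $n\ge C(1+\eta^2)\,d\log^2(d/\delta)$ and has residual error of order
\begin{equation}\label{eq:old}
\eta(\eta^2+1)\log^2n\,\sqrt{d\log^2(n/\delta)/n}.
\end{equation}
When $d/\delta\ge2$ we have $d+\log(2/\delta)\le5d\log^2(d/\delta)$. Their assumption then implies ours, and it also gives $\eta^2\omega\le1$. So~\eqref{eq:main2} yields their bound with~\eqref{eq:old} replaced by the smaller quantity $\sqrt\omega$. Appendix~\ref{app:repair} treats the degenerate case $d/\delta<2$ and the case $\sigma\ne1$.

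Corollary~\ref{cor:samp} also identifies the limit of the iterates, since a contraction of $\Omega$ has a unique fixed point. By~\eqref{eq:ell} the M-step has a unique solution, so a Baum-Welch step that moves the parameter strictly increases the likelihood. The fixed point is therefore the maximizer of the likelihood over $\Omega$. For convergence of EM to the maximum likelihood estimate with independent labels, see~\cite{WZ}.

\section{Proofs}\label{sec:proofs}

We prove the four results in order. The proof of Corollary~\ref{cor:samp} uses none of the other three.

\subsection{Proof of Theorem~\ref{thm:pop}}

For part (a), let $x=\bar M^k(\theta)$ and $y=\bar M(\theta)$. Strong concavity and the optimality of $x$ give the second inequality in
\[
\tfrac\lambda4\sn{x-y}^2\le\tfrac\lambda2\|x-y\|_2^2\le\bar Q^k(x\mid\theta)-\bar Q^k(y\mid\theta)\le12G(1-a)^k .
\]
The third follows from Proposition~\ref{prop:exist}, because $\bar Q(x\mid\theta)\le\bar Q(y\mid\theta)$.

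For part (b), identity~\eqref{eq:key} and the tower property give
\[
\bar Q^k(\theta\mid\theta^*)=\E\,\ell_0(\theta;Z)\qquad\text{for every }k\ge1 .
\]
Thus $\bar Q^k(\theta^*\mid\theta^*)-\bar Q^k(\theta\mid\theta^*)$ is the expected Kullback--Leibler divergence between the laws of $(Z_0,X_0)$ given $Z_{-1}$ under $\theta^*$ and under $\theta$. It is nonnegative, so $\bar M^k(\theta^*)=\theta^*$.

Now let $q_*$ and $q$ be the $\mu$-parts of $\bar Q^k(\cdot\mid\theta^*)$ and $\bar Q^k(\cdot\mid\theta)$. Their maximizers are $\mu^*$ and $\mu^+=\bar M^{\mu,k}(\theta)$. With $h=\mu^+-\mu^*$, optimality gives $\ip{\nabla q_*(\mu^*)}{h}\le0\le\ip{\nabla q(\mu^+)}{h}$. By strong concavity and~\eqref{eq:fos},
\[
\lambda\|h\|_2^2\le\ip{\nabla q_*(\mu^*)-\nabla q_*(\mu^+)}{h}
\le\ip{\nabla q(\mu^+)-\nabla q_*(\mu^+)}{h}\le L_\mu\sn{\theta-\theta^*}\|h\|_2 .
\]
Hence $\|h\|_2\le(L_\mu/\lambda)\sn{\theta-\theta^*}$. Adding the same bound for the $\beta$-block gives~\eqref{eq:contr}, and iterating gives~\eqref{eq:poprate}. \qed

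\subsection{Proof of Theorem~\ref{thm:samp}}

The events~\eqref{eq:ev1} and~\eqref{eq:ev2} hold together with probability at least $1-2\delta$. Since $\bar M^k(\theta^*)=\theta^*$, they combine with~\eqref{eq:contr} to give, for all $\theta\in\Omega$,
\[
\|M_n^\mu(\theta)-\mu^*\|_2\le\varphi_n+\epsilon_n^\mu+\kappa(r+r_\beta)\le r,\qquad
\sn{M_n(\theta)-\theta^*}\le\varphi_n+\epsilon_n+\kappa\sn{\theta-\theta^*}.
\]
The first bound keeps the iterates in $\Omega$. Iterating the second proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:pop}}

We begin with two lemmas that serve both corollaries. Assume $\eta\ge1$, and put $W_i=Z_iX_i-\mu^*$. Given $Z$, these vectors are i.i.d.\ $N(0,I_d)$, so they are also independent of $Z$. Define the convex functions
\[
\psi_i(w)=\big(\ip{w}{W_i}^2-\eta^2/2\big)_+,\qquad w\in\R^d .
\]

Let $I$ be a finite interval with first element $m$. By~\eqref{eq:ell}, the posterior given $X_I$ is proportional to $\exp\sum_{i\in I}\ip{\theta}{T_i(z)}$. Under it, the boundary sign $z_{m-1}z_m$ is independent of $z_I$ and has mean $\tanh\beta$. To discard this sign, let $U_m=(z_mX_m,0)$ and $U_i=T_i(z)$ for $i>m$. Then
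\begin{equation}\label{eq:ising}
\mathbb P_\theta(z_I\mid X_I)\propto\exp\sum_{i\in I}\ip{\theta}{U_i}.
\end{equation}
Let $\cov_\theta$ denote covariance under this law. Differentiating in $\theta$ along a vector $v$ gives
\begin{equation}\label{eq:deriv}
\partial_v\,\E_\theta[\ip{u}{U_i}\mid X_I]=\sum_{j\in I}\cov_\theta\big(\ip{u}{U_i},\ip{v}{U_j}\big).
\end{equation}
The first lemma is deterministic.

\begin{lemma}\label{lem:cov}
Let $\theta\in\Omega$ and $\bar\mu=\mu/\|\mu\|_2$. For a unit vector $u=(u',u'')\in\R^d\times\R$, put
\[
R_i(u)=e^{-\eta^2/32}+\psi_i(u')+\psi_i(\bar\mu)+\psi_{i-1}(\bar\mu),
\]
omitting the last term if $i=m$. Then for all unit vectors $u,v$ and all $i,j\in I$,
\[
\big|\cov_\theta\big(\ip{u}{U_i},\ip{v}{U_j}\big)\big|\le C\,b^{(|i-j|-1)_+}\big(R_i(u)+R_j(v)\big).
\]
\end{lemma}

The second lemma involves only independent Gaussian vectors.

\begin{lemma}\label{lem:tail}
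For $\|w\|_2\le1$ we have $\E\psi_i(w)\le23e^{-\eta^2/32}$. With probability at least $1-\delta/2$,
\[
\sup_{\|w\|_2\le1}\frac1n\sum_{i=1}^n\psi_i(w)\le23\big(e^{-\eta^2/32}+\omega\big).
\]
\end{lemma}

\noindent Both are proved in Appendix~\ref{app:lemmas}. Note that $\sum_jb^{(|i-j|-1)_+}\le3/(1-b)$ for every $i$.

\medskip
We can now prove the corollary. By~\eqref{eq:ell},
\[
\nabla\bar Q^k(\theta\mid\theta')=\bar S^k(\theta')-(\mu,\tanh\beta),\qquad\text{where }\bar S^k(\theta')=\E\,\E_{\theta'}[T_0(z)\mid X_{-k}^k].
\]
So strong concavity holds with $\lambda=1-b^2$. Take $I=[-k,k]$ and $i=0$, so that $U_0=T_0(z)$. For fixed $\theta\in\Omega$ and unit $u,v$, the two lemmas bound the expected absolute value of~\eqref{eq:deriv} by $Ce^{-\eta^2/32}$. Integrating along the segment from $\theta^*$ to $\theta'$ gives
\[
\|\bar S^k(\theta')-\bar S^k(\theta^*)\|_2\le Ce^{-\eta^2/32}\|\theta'-\theta^*\|_2 .
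\]
Thus~\eqref{eq:fos} holds with $L_\mu=L_\beta=Ce^{-\eta^2/32}$, and Theorem~\ref{thm:pop}(b) applies once $C_0$ and then $C_1$ are chosen large enough. \qed

\subsection{Proof of Corollary~\ref{cor:samp}}

\paragraph{Lipschitz constant:}
With $I=[1,n]$ we have $nS_n(\theta)=\sum_i\E_\theta[U_i\mid X_I]+(0,\tanh\beta)$. Suppose that the event in Lemma~\ref{lem:tail} occurs. By~\eqref{eq:deriv} and Lemma~\ref{lem:cov}, for all $\theta\in\Omega$ and all unit $u,v$,
\[
|\ip{u}{\partial_vS_n(\theta)}|\le\frac Cn\sum_{i=1}^n\big(R_i(u)+R_i(v)\big)+\frac1n\le C\big(e^{-\eta^2/32}+\omega\big).
\]
Since $\Omega$ is convex, \eqref{eq:update} and~\eqref{eq:H} show that $M_n$ is $\kappa_n$-Lipschitz on $\Omega$ when $C_0$ is large enough.

\paragraph{Error at the true parameter:}
The signs $Z_{i-1}Z_i$ are i.i.d.\ with mean $\tanh\beta^*$, because the chance of a sign change does not depend on the current state. The vectors $T_i(Z)=(\mu^*+W_i,\,Z_{i-1}Z_i)$ are therefore i.i.d., with mean $\tau^*$ and independent coordinates. Each centered coordinate $Y$ satisfies $\E e^{xY}\le e^{x^2/2}$; for the last one this is Hoeffding's lemma. By~\eqref{eq:key},
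\[
\Delta:=S_n(\theta^*)-\tau^*=\E\Big[\frac1n\sum_{i=1}^nT_i(Z)-\tau^*\Bigm|X_1^n\Big].
\]
Jensen's inequality now gives $\E e^{\ip{w}{\Delta}}\le e^{\|w\|_2^2/(2n)}$ for all $w\in\R^{d+1}$. Following a standard device (see~\cite{HKZ}), we average this bound over $w\sim N(0,\frac n2I_{d+1})$ and obtain
\[
\E e^{n\|\Delta\|_2^2/4}\le2^{(d+1)/2}\le e^d .
\]
By Markov's inequality, $\|\Delta\|_2\le2\sqrt\omega$ with probability at least $1-\delta/2$. In that case~\eqref{eq:H} gives $\sn{M_n(\theta^*)-\theta^*}\le C_0\sqrt\omega$, again for $C_0$ large enough.

\paragraph{Iteration:}
With probability at least $1-\delta$ both events occur, and then
\begin{equation}\label{eq:step}
\sn{M_n(\theta)-\theta^*}\le\kappa_n\sn{\theta-\theta^*}+C_0\sqrt\omega\qquad\text{for all }\theta\in\Omega .
\end{equation}
On $\Omega$ we have $\sn{\theta-\theta^*}\le D\eta$, where $D=\frac14+2\beta_B$. Choose $C_1\ge2C_0(D+1)$ so large that the hypotheses force $\kappa_n\le1/(8D)\le1/2$ and $C_0\sqrt\omega\le1/8$. The right side of~\eqref{eq:step} is then at most $\eta/4$, so $M_n$ maps $\Omega$ into itself. Iterating~\eqref{eq:step} gives~\eqref{eq:main1}. The right side of~\eqref{eq:step} is also at most $\kappa\sn{\theta-\theta^*}+C_0(D\eta\,\omega+\sqrt\omega)$, and iterating this bound gives~\eqref{eq:main2}. \qed

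\section{Discussion}

We have recovered the guarantees of~\cite{YBW}, with smaller error terms, without any concentration inequality for dependent variables. In the Gaussian model, dependence is handled by Jensen's inequality at the true parameter and by a deterministic covariance bound elsewhere. Two limitations of the original results remain. For a general HMM, the deviations~\eqref{eq:ev1} and~\eqref{eq:ev2} must still be estimated model by model. For the Gaussian HMM, the signal-to-noise ratio must be large, so the weak-signal regime of~\cite{ZW,KN} is not covered.

\appendix

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

Fix $\theta'=(\mu',\beta')\in\Omega$ and an index $i$ with $k<i\le n-k$. Whether we condition on $X_1^n$ or on $X_{i-k}^{i+k}$, the posterior of $z_{i-k}^{i+k}$ is proportional to
\[
f(z_{i-k})\,g(z_{i+k})\prod_{j=i-k+1}^{i+k}A_{\beta'}(z_{j-1},z_j)\,p(X_j\mid z_j;\mu'),
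\]
and only the functions $f$ and $g$ differ between the two cases. All factors are almost surely positive by~\eqref{eq:ass}.

Read from left to right, such a law is a Markov chain with kernels
\[
K_j(z,z')=\frac{A_{\beta'}(z,z')h_j(z')}{\sum_yA_{\beta'}(z,y)h_j(y)}\ge a\,\frac{h_j(z')}{\sum_yh_j(y)},
\]
where the functions $h_j>0$ do not depend on $f$. The rows of $K_j$ share a component of mass $a$, so $K_j$ contracts total variation distance by the factor $1-a$. Changing $f$ therefore moves the law of $(z_{i-1},z_i)$ by at most $(1-a)^{k-1}$. Reading from right to left shows in the same way that changing $g$ moves it by at most $(1-a)^k$. Since $a\le1/2$, the total is at most $3(1-a)^k$. Hence
\[
\big|\E_{\theta'}[\ell_i(\theta;z)\mid X_1^n]-\E_{\theta'}[\ell_i(\theta;z)\mid X_{i-k}^{i+k}]\big|\le6(1-a)^k\max_z|\ell_i(\theta;z)| .
\]
There are at most $2k$ other indices in $[1,n]$, and for each of them the left side has expectation at most $2G$. Also $|\log\pi_\beta(z_0)|\le G$. By stationarity,
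\[
|\E Q_n(\theta\mid\theta')-\bar Q^k(\theta\mid\theta')|\le6G(1-a)^k+(4k+1)G/n .
\]
As $k$ is arbitrary, the sequence $\E Q_n(\theta\mid\theta')$ is Cauchy. Letting $n\to\infty$ gives the stated bound. \qed

\section{Technical details for Corollaries~\ref{cor:pop} and~\ref{cor:samp}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:cov}}

In this proof the data and the true signs $Z_i$ are fixed, and all moments are taken under~\eqref{eq:ising}. Write $f=\ip{u}{U_i}$ and $g=\ip{v}{U_j}$. It suffices to show that
\begin{equation}\label{eq:two}
|\cov(f,g)|\le b^{(|i-j|-1)_+}\sqrt{\var f\,\var g}\qquad\text{and}\qquad\var f\le CR_i(u).
\end{equation}

\paragraph{Correlations:}
The law~\eqref{eq:ising} is a Markov chain. Summing out the later signs shows that the conditional mean of $z_{l+1}$ given $z_l$ is $\tanh(\gamma_l+\beta z_l)$ for some real $\gamma_l$. This is an affine function of $z_l\in\{\pm1\}$, and its slope has absolute value
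\[
\frac{\sinh2|\beta|}{\cosh2\gamma_l+\cosh2\beta}\le\tanh|\beta|\le b .
\]
Hence $|\cov(z_l,z_{l+t})|\le b^t\var z_l$. Reading the chain backwards gives the same bound with $\var z_{l+t}$. So the correlation of $z_l$ and $z_{l+t}$ is at most $b^t$ in absolute value.

For $i<j$, the Markov property shows that $\cov(f,g)$ is unchanged if we replace $f$ by its conditional mean given $z_i$, and $g$ by its conditional mean given $z_{j-1}$. These are affine functions of $z_i$ and $z_{j-1}$, with variances at most $\var f$ and $\var g$. This proves the first bound in~\eqref{eq:two} for $i<j$. The case $i>j$ is symmetric, and the case $i=j$ is the Cauchy--Schwarz inequality.

\paragraph{Variances:}
Let $p_i$ be the posterior probability that $z_i\ne Z_i$. Flipping $z_i$ from $Z_i$ to $-Z_i$ multiplies the weight in~\eqref{eq:ising} by at most $\exp(4\beta_B-2\ip{\mu}{Z_iX_i})$, so this number bounds $p_i$. Moreover,
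\[
2\ip{\mu}{Z_iX_i}=\eta^2-\|\mu-\mu^*\|_2^2+\|\mu\|_2^2+2\|\mu\|_2\ip{\bar\mu}{W_i}\ge\tfrac{15}{16}\eta^2-\ip{\bar\mu}{W_i}^2 .
\]
If $\ip{\bar\mu}{W_i}^2\le\frac34\eta^2$, then $p_i\le Ce^{-3\eta^2/16}$. Otherwise $\psi_i(\bar\mu)\ge\eta^2/4$. In both cases,
\begin{equation}\label{eq:pi}
\eta^2p_i\le Ce^{-\eta^2/32}+4\psi_i(\bar\mu).
\end{equation}
The variance of $f$ is at most its mean squared distance from its value at $z=Z$. Also $\ip{u'}{X_i}^2\le2\eta^2+2\ip{u'}{W_i}^2\le3\eta^2+2\psi_i(u')$. With $p_{m-1}:=0$, and using $p_i\le1\le\eta$, we get
\[
\var f\le8\ip{u'}{X_i}^2p_i+8(p_{i-1}+p_i)\le16\psi_i(u')+32\eta^2(p_{i-1}+p_i).
\]
By~\eqref{eq:pi}, this is at most $CR_i(u)$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

A standard normal variable $\xi$ has $\E e^{\xi^2/4}=\sqrt2$. So for $\|w\|_2\le2$,
\begin{equation}\label{eq:mgf}
\E e^{\psi_i(w)/16}\le1+e^{-\eta^2/32}\,\E e^{\ip{w}{W_i}^2/16}\le1+\sqrt2\,e^{-\eta^2/32}.
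\end{equation}
The first claim follows from $1+x\le e^x$ and $16\sqrt2<23$.

Let $\mathcal N$ be a maximal $1$-separated subset of the unit sphere of $\R^d$. Comparing volumes gives $|\mathcal N|\le3^d$. Every unit vector $y$ is within distance $1$ of some $v\in\mathcal N$, which means that $\ip{y}{2v}\ge1$. Hence the convex hull of $2\mathcal N$ contains the unit ball. Since $\sum_i\psi_i$ is convex, its supremum over the ball is at most its maximum over $2\mathcal N$. By~\eqref{eq:mgf}, independence, Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\max_{w\in2\mathcal N}\frac1{16}\sum_{i=1}^n\psi_i(w)\le\sqrt2\,ne^{-\eta^2/32}+d\log3+\log(2/\delta)\le\sqrt2\,n\big(e^{-\eta^2/32}+\omega\big).
\]
This proves the second claim. \qed

\section{Details on the formulation of the results}\label{app:repair}

This appendix explains the differences between our statements and those of~\cite{YBW}. It is not used in the proofs above.

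\paragraph{Pointwise deviations do not suffice in Theorem~\ref{thm:samp}:}
Choose smooth functions $f,h$ with compact support in $(\frac12,4)$ such that $f(u)-u^2$ is maximized only at $u=1$, while $f(u)-u^2+\tanh(h(1))h(u)$ is maximized only at $u=3$. To achieve this, take $h(1)=1$ and give $h$ a tall bump near $3$. Let the hidden states be independent uniform signs, with $\Omega_\beta$ a single point. Let $\mu^*=0\in\R^N$, $r=4$, and
\[
p(x\mid z;\mu)=N^{-1}\exp\{-\|\mu\|_2^2+f(\mu_x)+zh(\mu_x)\},\qquad x=1,\dots,N .
\]
We have $e^{f(u)\pm h(u)}\le1+Ku^2$ for some $K$, so these masses sum to at most one when $N\ge K$. Put the remaining mass on an extra symbol, which never occurs under $\mu^*$.

Take $n=1$ and write $X=X_1$. Up to a constant,
\[
Q_n(\mu\mid\mu')=Q_n^k(\mu\mid\mu')=-\|\mu\|_2^2+f(\mu_X)+\tanh(h(\mu'_X))\,h(\mu_X).
\]
The expectation of this function has Hessian $-2I+O(1/N)$ and zero gradient at $0$. For large $N$ it follows that $\bar M^k\equiv0$, so~\eqref{eq:contr} holds with $\kappa=1/2$. A fixed $\mu'\in\Omega$ has at most $64$ coordinates above $\frac12$. So with probability at least $1-64/N$, the update $M_n(\mu')$ is the basis vector $e_X$.

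For $\delta=1/4$ and large $N$, the pointwise deviations are therefore $\epsilon_n^\mu=1$ and $\varphi_n=\epsilon_n^\beta=0$. Starting from $\hat\mu^0=0$ with $k$ large, the pointwise statement would give $\|\hat\mu^t\|_2\le2+2\varphi(k)<3$ with probability at least $1/2$. But $\hat\mu^1=e_X$ and $\hat\mu^2=3e_X$ almost surely.

\paragraph{The noise scale:}
For general $\sigma$, our Gaussian bounds hold as stated in the norm $\|\mu\|_2/\sigma+|\beta|$, with $\eta=\|\mu^*\|_2/\sigma$. They hold in the norm $\sn{\cdot}$ after multiplying the right sides by $\max\{\sigma,1/\sigma\}$.

The constants cannot be free of $\sigma$, as they are in the printed Corollary~2 of~\cite{YBW}, whose residual is proportional to $\|\mu^*\|_2(\eta^2+1)$. Fix $n$, $d$ and $\delta=1/4$, set $\sigma=\eta^{-4}$, and let $\eta\to\infty$. The printed hypotheses eventually hold, and the printed bound on $|\hat\beta^1-\beta^*|$ tends to zero. Yet $\beta^*$ cannot be estimated to arbitrary accuracy from $n$ steps, even if the hidden states are revealed.

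\paragraph{The case $d=1$ and $\delta>1/2$:}
Here the sample size condition of~\cite{YBW} can be vacuous. One must exclude $n=1$, for which~\eqref{eq:old} is zero. If $n\ge3C_1$, their bound follows from~\eqref{eq:main2} with $\delta=1/2$. If $2\le n<3C_1$, Markov's inequality shows that with probability at least $1/2$, we have $|\hat\mu^t|\le\frac1n\sum_i|X_i|\le2(\eta+1)$ for all $t\ge1$. The error is then at most $C\eta$, which is at most a constant multiple of~\eqref{eq:old}.

\end{document}
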